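# On the Optimal Convergence of Multivariate Bayesian Quadrature and the Cost of Positive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, up to a factor linear in the dimension $d$, how many points Bayesian quadrature needs with Gaussian and Hardy kernels. Suppose that a small worst-case error requires $m$ points in one dimension. First, it is shown that in $d$ dimensions the same error asymptotically requires between $m^d/d!$ and $4.1\,d\,m^d/d!$ points. Sparse grid interpolation uses $(2m)^d/d!$ points, so nearly the whole factor $2^d$ that one could hope to gain from Gaussian quadrature is attainable. Secondly, we show that this gain requires negative weights. For the Gaussian kernel and measure, every length-scale and every $d\ge20$, rules with non-negative weights converge at a strictly slower rate than optimal rules. In high dimension their error exceeds the $2/3$ power of the optimal error.

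## 1 Introduction

*Bayesian quadrature* [16, 20] estimates an integral
$$I_\nu(f)=\int_\Omega f\,\mathrm d\nu,\qquad \Omega\subset\mathbb R^d,$$
by conditioning a Gaussian process with covariance kernel $k$ on finitely many values of $f$. The estimate is a weighted sum of these values, and it is natural to choose the points so that the posterior variance is small.

For $d=1$ and a totally positive kernel, such as the Gaussian or the Hardy kernel, optimal points behave like the nodes of Gaussian quadrature [1, 15]. The rule integrates a Hermite interpolant, so that each point is worth two pieces of data, and all weights are positive. Karvonen, Kanagawa and Särkkä [12] reviewed and extended this theory and pointed out that it has no multivariate counterpart. On the evidence of an experiment with the Gaussian kernel and measure, they conjectured that locally optimal points have positive weights also when $d>1$. This leads to the question: *How much of the efficiency of Gaussian quadrature survives in $d$ dimensions, and can it be had with positive weights?*

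Let $m$ be the number of points that a given small error requires in one dimension. A tensor product of optimal rules uses $m^d$ points. A sparse grid built from nested interpolation points uses $(2m)^d/d!$; it gains a factor $d!$ but gives up the factor two in each coordinate. Local optimality of the points yields only $d$ additional exactness conditions per point [12, Section 3.5], which suggests that optimisation can recover a factor of about $d+1$. We prove that it recovers almost all of $2^d$. The minimal number $n$ of points satisfies
$$(1-o(1))\,\frac{m^d}{d!}\;\le\; n\;\le\;4.1\,d\,\frac{m^d}{d!}$$
as the error tends to zero. Rules with non-negative weights exceed this count by a factor exponential in $d$. Because convergence is faster than algebraic, this factor changes the rate of convergence.

Errors of the form $\exp(-Cn^{1/d})$ for the Gaussian kernel and measure have been obtained from tensor product rules [7, 13, 14]. Sparse grids for analytic functions are analysed in [8]. We know of no earlier upper bound for our problems that comes within a subexponential factor in $d$ of the lower bound. In polynomial cubature, rules with negative weights approach the dimension-counting lower bound when the degree is fixed and $d\to\infty$ [5, 9, 10]. The closest precedent is the Grundmann–Möller rule on the simplex [9]. At degree $2s+1$ it exceeds that bound by the factor $1+s/(d+1)$, which is unbounded as the accuracy increases.

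The question of when non-negative weights are optimal is Open Problem 45 of Novak and Woźniakowski [19], whose Section 10.6 contains an example with a gap exponential in $d$. Neumayer, Schäfer and Ullrich [18] recently showed that positivity is no restriction in error bounds that depend only on singular values. Our results show that for the standard Gaussian kernel it is a restriction on the rate in a fixed dimension.

Section 2 reduces the integration problems to statements about weighted polynomials. Section 3 contains the main result, Theorem 1. Its proof combines Smolyak's construction [23] with an idea from algebraic complexity theory: a degeneration of a tensor costs only a polynomial factor in its tensor powers [2]; see also [6]. The new step is a degeneration in which slowly moving points imitate nested Hermite interpolation. Section 4 treats non-negative weights by localising the linear programming method for designs and sphere packings [3, 22, 26].

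## 2 Bayesian quadrature

This section defines the minimal errors and the three problems that we study.

### 2.1 Minimal errors

We identify a quadrature rule with a signed measure $\mu=\sum_{i=1}^nw_i\delta_{x_i}$, where $x_i\in\Omega$ and $w_i\in\mathbb R$. Its *worst-case error* in the reproducing kernel Hilbert space (RKHS) $\mathcal H(k)$ is
$$e(\mu)=\sup_{\|f\|_{\mathcal H(k)}\le1}\Big|I_\nu(f)-\sum_{i=1}^nw_if(x_i)\Big|.$$
For a given point set $X$, the Bayesian quadrature weights minimise $e(\mu)$, and the posterior variance $\mathbb V_X$ is the square of the minimum [12, Section 2.2].

Let $e_n$ be the infimum of $e(\mu)$ over rules with at most $n$ points, so that $e_n^2=\inf_{|X|\le n}\mathbb V_X$. Let $n(\varepsilon)$ be the least number of points in a rule with $e(\mu)\le\varepsilon$. The same quantities for rules with non-negative weights are denoted by $e_n^+$ and $n^+(\varepsilon)$.

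Constants $C$, and those implied by asymptotic notation, may depend on $d$, on the kernel and on any parameter that has been fixed.

### 2.2 Gaussian and Hardy kernels

Throughout, $k(x,x')=\prod_{i=1}^dk_1(x_i,x_i')$ and $\nu=\nu_1^d$, with one of the following choices. The parameters $\ell>0$ and $r>1$ are arbitrary.

| Problem | $k_1(x,x')$ | $\nu_1$ | $\Phi(n)$ |
|---|---|---|---|
| G | $\exp(-(x-x')^2/(2\ell^2))$ | standard Gaussian on $\mathbb R$ | $n\operatorname{arcosh}(1+\ell^2)$ |
| U | $\exp(-(x-x')^2/(2\ell^2))$ | uniform on $[-1,1]$ | $n\log(n+1)$ |
| H | $r^2/(r^2-xx')$ | uniform on $[-1,1]$ | $n\pi K'/(2K)$ |

Here $K$ and $K'$ are the complete elliptic integrals of the first kind for the modulus $r^{-2}$ and its complementary modulus. In each case $\Phi(n)/n$ is non-decreasing, and $\Phi(an)\sim a\Phi(n)$ as $n\to\infty$ for fixed $a>0$. Define $m=m(\varepsilon)$ by
$$\Phi(m)=\log(1/\varepsilon).$$
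Remark 1 explains why $m$ is asymptotically the optimal number of points in one dimension.

### 2.3 Reduction to weighted polynomials

In each coordinate we replace $f(x)$ by a function $F(t)$ on an interval $J$, in such a way that the integral becomes $I(F)=\int_JF\,\mathrm d\omega$.

* **Problem G.** Put $\tau=(1+2/\ell^2)^{-1/2}$, $x=\sqrt{2\tau}\,t$ and $F(t)=\sqrt{\tau/\pi}\,\mathrm e^{-x^2/2}f(x)$. Then $J=\mathbb R$ and $\omega$ is the Lebesgue measure.
* **Problem U.** Put $F(t)=\mathrm e^{t^2/(2\ell^2)}f(t)$. Then $J=[-1,1]$ and $\mathrm d\omega=\frac12\mathrm e^{-t^2/(2\ell^2)}\mathrm dt$.
* **Problem H.** Let $\mathcal E_\rho$ be the interior of the ellipse with foci $\pm1$ and sum of semi-axes $\rho=\exp(\pi K'/(4K))$. Schwarz's map $\psi(t)=\operatorname{sn}(\frac{2K}\pi\arcsin t)$ takes $\mathcal E_\rho$ conformally onto the disc $|x|<r$, and $[-1,1]$ increasingly onto itself [17, Chapter VI]. Put $F=f\circ\psi$. Then $J=[-1,1]$ and $\mathrm d\omega=\frac12\psi'\,\mathrm dt$.

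Let $\mathcal H$ be the RKHS of the functions $F$, with $\|F\|_{\mathcal H}=\|f\|_{\mathcal H(k_1)}$. The substitutions preserve the number of points, the signs of the weights and the worst-case error. From now on we therefore integrate functions in $\mathcal H^{\otimes d}$ against $\omega^d$.

Set $W(t)=\mathrm e^{-t^2/2}$ in Problem G and $W=1$ otherwise. Define the spaces of weighted polynomials
$$V_n=\{WP:\deg P<n\},\qquad U_n=\{W^2P:\deg P<2n\}.$$
Let $\phi_0,\phi_1,\dots$ be orthonormal in $L^2(\omega)$, with $\phi_0,\dots,\phi_{n-1}$ spanning $V_n$. In Problem G these are the Hermite functions. For an integer $T\ge1$ write
$$\|F\|_{(T)}=\|F\|_{L^1(\omega)}+\max_{0\le j\le T}\,\sup_J|F^{(j)}|.$$

**Lemma 1.** *Fix $T$ and let $n\ge1$. On $V_n$ and on $U_n$, the norms $\|F\|_\infty$, $\|F\|_{L^2(\omega)}$ and $\|F\|_{(T)}$ agree up to a factor $Cn^C$, and $\|tF\|_\infty\le Cn^C\|F\|_\infty$.*

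*Proof.* On $[-1,1]$ the density of $\omega$ is smooth and positive, and the claim consists of the Markov and Nikolskii inequalities.

On $\mathbb R$, the functions $tF$ and $F'$ lie in the space with index $n+1$, and the recurrences for Hermite functions give $\|tF\|_2+\|F'\|_2\le C\sqrt n\,\|F\|_2$. Hence half of $\int F^2$ comes from an interval of length $O(\sqrt n)$, so that $\|F\|_2\le Cn^{1/4}\|F\|_\infty$. The remaining bounds follow from $\|F\|_\infty^2\le\|F\|_2\|F'\|_2$ and $\|F\|_1\le C(\|F\|_2+\|tF\|_2)$. ∎

Apart from smoothness, the next lemma contains all that we use about the kernels.

**Lemma 2.** *For every $T$ and $\eta\in(0,1)$ there is $C$ such that, for all $n\ge0$,*
$$\inf_{G\in U_n}\|F-G\|_{(T)}\le C\mathrm e^{-(1-\eta)\Phi(n)}\|F\|_{\mathcal H}\qquad\text{for }F\in\mathcal H,\tag{1}$$
$$\|\phi_i\phi_j\|_{\mathcal H}\le C\mathrm e^{(1+\eta)\Phi(n)}\qquad\text{for }i+j\le2n.\tag{2}$$

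*Proof. Problem G.* For $0<v<1$ put $\tau_v=(1-v)/(1+v)$. Mehler's formula, valid for complex arguments, is
$$M_v(t,t'):=\sum_{j\ge0}v^j\phi_j(t)\phi_j(t')=\frac1{\sqrt{\pi(1-v^2)}}\exp\Big(-\frac{\tau_v(t+t')^2}4-\frac{(t-t')^2}{4\tau_v}\Big).$$
Let $v_0=(1-\tau)/(1+\tau)$. Then $\tau_{v_0}=\tau$ and $\frac12(v_0+v_0^{-1})=1+\ell^2$, so $v_0^n=\mathrm e^{-\Phi(n)}$. Up to a constant factor, the kernel of $\mathcal H$ is
$$\exp\Big(-\tau t^2-\tau t'^2-\frac{\tau(t-t')^2}{\ell^2}\Big)=\exp\Big(-\frac{\tau(t+t')^2}2-\frac{(t-t')^2}{2\tau}\Big),$$
which is a multiple of $M_{v_0}(\sqrt2t,\sqrt2t')$. Every $F\in\mathcal H$ is thus of the form $\sum_jc_j\phi_j(\sqrt2t)$ with $|c_j|\le Cv_0^{j/2}\|F\|_{\mathcal H}$. The terms with $j<2n$ lie in $U_n$, and bounding the others by Lemma 1 gives (1).

The Gaussian RKHS consists of the entire functions $f$, real on $\mathbb R$, for which
$$\iint|f(x+\mathrm iy)|^2\mathrm e^{-2y^2/\ell^2}\,\mathrm dx\,\mathrm dy<\infty,$$
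and this integral is a constant multiple of the squared norm [24]. In terms of $F$,
$$\|F\|_{\mathcal H}^2=C\iint|F(x+\mathrm iy)|^2\,\mathrm e^{2\tau x^2-2y^2/\tau}\,\mathrm dx\,\mathrm dy.$$
Mehler's formula with $t'=\bar t$ yields
$$|\phi_i\phi_j|(x+\mathrm iy)\le Cv^{-(i+j)/2}\,\mathrm e^{-\tau_vx^2+y^2/\tau_v}.$$
If $v<v_0$, then $\tau_v>\tau$ and the integral converges. Taking $v=v_0^{1+\eta}$ proves (2).

*Problem U.* The kernel of $\mathcal H$ is $\mathrm e^{tt'/\ell^2}$, so $\|\sum_jc_jt^j\|_{\mathcal H}^2=\sum_jj!\,\ell^{2j}c_j^2$. Since $\sqrt{(2n)!}=\mathrm e^{\Phi(n)+O(n)}$, truncating the Taylor series gives (1). The polynomial $\phi_i\phi_j$ has degree at most $2n$ and is polynomially bounded in $n$ on $[-1,1]$. Its coefficients are therefore at most $C^{n+1}$ in modulus, which gives (2).

*Problem H.* The space $\mathcal H(k_1)$ is the Hardy space of the disc $|x|<r$. For each $\rho'\in(1,\rho)$, a function $F\in\mathcal H$ is thus bounded by $C\|F\|_{\mathcal H}$ on $\mathcal E_{\rho'}$, and its $j$th Chebyshev coefficient is at most $C\rho'^{-j}\|F\|_{\mathcal H}$. As $\rho^{2n}=\mathrm e^{\Phi(n)}$, this gives (1). For a polynomial $F$ of degree at most $2n$, Bernstein's inequality gives
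$$\|F\|_{\mathcal H}\le\sup_{\mathcal E_\rho}|F|\le\rho^{2n}\sup_{[-1,1]}|F|,$$
and (2) follows from Lemma 1. ∎

## 3 The optimal number of points

This section proves the main result of the article.

**Theorem 1.** *In each of Problems G, U and H, and for every $d\ge1$,*
$$1\le\liminf_{\varepsilon\to0}\frac{n(\varepsilon)}{m^d/d!}\le\limsup_{\varepsilon\to0}\frac{n(\varepsilon)}{m^d/d!}\le\frac{3\mathrm e}2\,d<4.1\,d.$$

Consequently, all limit points of $\log(1/e_n)\big/\Phi\big((d!\,n)^{1/d}\big)$ as $n\to\infty$ lie in $[(4.1d)^{-1/d},1]$. The constant in the exponent of the optimal error is thus determined up to a factor $1+O(d^{-1}\log d)$.

For the upper bound we fix an integer $T>d$, the number of levels, and let an integer $b$, the number of points per level, tend to infinity. In Sections 3.1 and 3.2, $A\lesssim A'$ means $A\le Cb^CA'$ with $C$ independent of $b$. Note that $Cb^C=\mathrm e^{o(\Phi(b))}$.

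### 3.1 Nested Hermite interpolants

**Lemma 3.** *There are sets $\emptyset=X_0\subset X_1\subset\dots\subset X_T$ in the interior of $J$, with $|X_p|=pb$, such that the Hermite interpolation projections onto $U_{pb}$,*
$$H_pF=\sum_{x\in X_p}\big[F(x)\,h^p_{x,0}+F'(x)\,h^p_{x,1}\big],$$
*satisfy $\|h^p_{x,0}\|_{(T)}+\|h^p_{x,1}\|_{(T)}\lesssim1$ and*
$$\|F-H_pF\|_{(T)}\le\mathrm e^{-(p-o(1))\Phi(b)}\|F\|_{\mathcal H}.\tag{3}$$

*Proof.* For a set $X$ of $n$ points let $\mathcal D(X)=|\det(\phi_j(x))_{j<n,\,x\in X}|$. This weighted Vandermonde determinant is positive, and it is bounded for each $n$. Choose $X_T$ in the interior of $J$ so that $\mathcal D(X_T)$ is at least half of its supremum. For $p=T-1,\dots,1$, let $X_p$ maximise $\mathcal D$ among the subsets of $X_{p+1}$ with $pb$ points.

Let $u^p_x\in V_{pb}$ be the Lagrange cardinal functions of $X_p$. By Cramer's rule, $|u_x^T|\le2$ on $J$, and $|u_x^p|\le1$ on $X_{p+1}$ for $p<T$. Since $V_{pb}\subset V_{(p+1)b}$,
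$$u^p_x=\sum_{x'\in X_{p+1}}u^p_x(x')\,u^{p+1}_{x'}.$$
Downward induction gives $\|u_x^p\|_\infty\le2(Tb)^{T-p}\lesssim1$.

The Hermite cardinal functions are
$$h^p_{x,0}(t)=\big(1-2(u_x^p)'(x)(t-x)\big)u^p_x(t)^2,\qquad h^p_{x,1}(t)=(t-x)\,u^p_x(t)^2.$$
They form a basis of $U_{pb}$, and Lemma 1 bounds their norms. Hence $\|F-H_pF\|_{(T)}\lesssim\|F-G\|_{(T)}$ for every $G\in U_{pb}$. Now (3) follows from (1) and $\Phi(pb)=(p+o(1))\Phi(b)$. ∎

### 3.2 Rules with moving points

A sparse grid built from the projections $H_p$ would have the desired accuracy, but it would use $2^d$ mixed derivatives at each point. We avoid these by letting all points and weights depend on one parameter $z$. A change in a weight produces a function value, and a change in a point produces a derivative.

Define the *level* of $x\in X_T$ by $\lambda(x)=p$ if $x\in X_{p+1}\setminus X_p$. Each of the levels $0,\dots,T-1$ contains $b$ points, and $X_p=\{x:\lambda(x)<p\}$. Consider real polynomials
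$$w_x(z)=z^{\lambda(x)}\Big(1+\sum_{q=1}^{T-1-\lambda(x)}a_{x,q}z^q\Big),\qquad y_x(z)=x+\sum_{q=1}^{T-1-\lambda(x)}c_{x,q}z^q.$$
They define linear functionals $D_0,\dots,D_{T-1}$ through the Taylor expansion
$$\sum_{x\in X_T}w_x(z)\,F(y_x(z))=\sum_{p=0}^{T-1}D_p(F)\,z^p+O(z^T)\qquad\text{as }z\to0.\tag{4}$$
We also set $D_T=I-D_0-\dots-D_{T-1}$.

**Proposition 1.** *The coefficients $a_{x,q}$ and $c_{x,q}$ can be chosen so that*
$$\|D_p\|_{\mathcal H^*}\le\mathrm e^{-(p-1-o(1))\Phi(b)}\qquad\text{for }0\le p\le T,\tag{5}$$
*and so that $D_p$ vanishes on $U_{(p-1)b}$ for $1\le p\le T$.*

*Proof.* Say that $a_{x,q}$ and $c_{x,q}$ have *order* $\lambda(x)+q$. In the expansion (4), a coefficient of order $p$ first appears at the power $z^p$. There it appears only linearly, because multiplication by any further coefficient raises the power of $z$. Therefore, for $0\le p<T$,
$$D_p(F)=R_p(F)+\sum_{x\in X_p}\big[a_{x,p-\lambda(x)}F(x)+c_{x,p-\lambda(x)}F'(x)\big].\tag{6}$$
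Here $R_p(F)$ is a linear combination of the values $F^{(j)}(x)$ with $x\in X_T$ and $j\le p$. The factor multiplying each such value is a polynomial, depending only on $p$, $j$ and $\lambda(x)$, in the coefficients of $w_x$ and $y_x$ of order less than $p$.

Put $E_{-1}=I$ and $E_p=I-D_0-\dots-D_p$. We choose the coefficients by induction on their order; there are none of order zero. Suppose that those of order less than $p$ have been chosen and are $\lesssim1$ in modulus. They determine the functional $L_p=E_{p-1}-R_p$, and
$$|L_p(F)|\lesssim\|F\|_{(T)}.$$
For $x\in X_p$ set
$$a_{x,p-\lambda(x)}=L_p(h^p_{x,0}),\qquad c_{x,p-\lambda(x)}=L_p(h^p_{x,1}).$$
These are $\lesssim1$ in modulus by Lemma 3. There are only $T$ steps, so all the bounds remain polynomial in $b$.

With this choice the sum in (6) equals $L_p(H_pF)$, and hence
$$E_p(F)=L_p(F-H_pF)\qquad\text{for }0\le p<T.$$
Thus $E_p$ vanishes on $U_{pb}$, and (3) gives $\|E_p\|_{\mathcal H^*}\le\mathrm e^{-(p-o(1))\Phi(b)}$. This bound is trivially true also for $E_{-1}=I$ and $E_T=0$. Both claims now follow from $D_p=E_{p-1}-E_p$. ∎

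### 3.3 Higher dimensions

*Proof of the upper bound in Theorem 1.* For $\mathbf p\in\{0,\dots,T\}^d$ write $|\mathbf p|=p_1+\dots+p_d$. Consider the Smolyak-type functional
$$S=\sum_{|\mathbf p|<T}D_{p_1}\otimes\dots\otimes D_{p_d}.$$

*The error.* Since $I=D_0+\dots+D_T$, the difference $I^{\otimes d}-S$ is the corresponding sum over $|\mathbf p|\ge T$. It has at most $(T+1)^d$ terms. The norm of a tensor product of functionals is the product of their norms, so (5) gives
$$\|I^{\otimes d}-S\|_{(\mathcal H^{\otimes d})^*}\le\mathrm e^{-(T-d-o(1))\Phi(b)}.\tag{7}$$

*The number of points.* Multiplying $d$ copies of (4) shows that $S(F)$ is the sum of the Taylor coefficients of orders $0,\dots,T-1$ of
$$z\mapsto\sum_{\mathbf x\in X_T^d}\Big(\prod_{i=1}^dw_{x_i}(z)\Big)F(\mathbf y_{\mathbf x}(z)),\qquad\mathbf y_{\mathbf x}(z)=(y_{x_1}(z),\dots,y_{x_d}(z)).$$
This holds for product functions $F$, and by continuity for all $F\in\mathcal H^{\otimes d}$. The product of the weights is divisible by $z^{\lambda(\mathbf x)}$, where $\lambda(\mathbf x)=\sum_i\lambda(x_i)$. A point $\mathbf x$ therefore contributes nothing if $\lambda(\mathbf x)\ge T$. Otherwise it contributes a linear combination of the derivatives of orders $0,\dots,T-\lambda(\mathbf x)-1$ at zero of the *univariate* function $z\mapsto F(\mathbf y_{\mathbf x}(z))$.

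Replace these derivatives by forward difference quotients with step $\delta$. This uses the $T-\lambda(\mathbf x)$ points $\mathbf y_{\mathbf x}(j\delta)$ with $0\le j<T-\lambda(\mathbf x)$, which lie in $J^d$ for small $\delta$. The kernel is smooth, so point evaluation is a $C^\infty$ map into $(\mathcal H^{\otimes d})^*$. For fixed $b$, the resulting quadrature rules thus converge to $S$ in norm as $\delta\to0$. We obtain a rule that satisfies (7) and has at most
$$b^d\sum_{|\mathbf p|<T}(T-|\mathbf p|)=b^d\binom{T+d}{d+1}\le b^d\,\frac{(T+d/2)^{d+1}}{(d+1)!}\tag{8}$$
points. The last step is the inequality of arithmetic and geometric means.

*The parameters.* Write $T=M+d$, fix $\eta>0$ and take $b=\lceil(1+\eta)m/M\rceil$. Then $M\Phi(b)\sim(1+\eta)\log(1/\varepsilon)$, so the error is at most $\varepsilon$ when $\varepsilon$ is small. Inserting $b$ in (8) and letting $\eta\to0$ gives
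$$\limsup_{\varepsilon\to0}\frac{n(\varepsilon)}{m^d/d!}\le\frac{M+3d/2}{d+1}\Big(1+\frac{3d}{2M}\Big)^d.$$
For $M=\lceil3d^2/2\rceil$ the right-hand side is at most
$$\Big(\frac{3d}2+\frac1{2d+2}\Big)\Big(1+\frac1d\Big)^d\le\frac{3\mathrm e}2\,d,$$
by the elementary inequality $(1+1/d)^d\le\mathrm e\,\big(1-\frac1{2d+2}\big)$. ∎

### 3.4 Lower bound

The lower bound is a quantitative form of the classical dimension count [25], which has been used for spaces of analytic functions in, for example, [11]. For $\alpha\in\mathbb N_0^d$ put $\phi_\alpha(t)=\prod_i\phi_{\alpha_i}(t_i)$, and let $\Pi_s$ be the complex span of the $\phi_\alpha$ with $|\alpha|\le s$.

**Lemma 4.** *Fix $\eta\in(0,1)$ and $N>0$, and put $s=\lfloor(1-\eta)m\rfloor$. If $\varepsilon$ is sufficiently small, then every rule $\mu$ with error at most $\varepsilon$ satisfies*
$$\Big|\int G_1G_2\,\mathrm d\mu-\int G_1G_2\,\mathrm d\omega^d\Big|\le s^{-N}\|G_1\|_{L^2(\omega^d)}\|G_2\|_{L^2(\omega^d)}$$
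*for all $G_1\in\Pi_{s_1}$ and $G_2\in\Pi_{s_2}$ with $s_1+s_2\le2s$.*

*Proof.* Let $|\alpha|+|\beta|\le2s$ and $n_i=\lceil(\alpha_i+\beta_i)/2\rceil$. Then $n_i\le s$ and $\sum_in_i\le s+d$, so $\sum_i\Phi(n_i)\le(1+d/s)\Phi(s)$. By (2),
$$\|\phi_\alpha\phi_\beta\|_{\mathcal H^{\otimes d}}\le\mathrm e^{(1+o(1))\Phi(s)}.$$
Since $\Phi(s)\le(1-\eta)\log(1/\varepsilon)$, the rule integrates $\phi_\alpha\phi_\beta$ with error at most $\varepsilon^{\eta/2}$ when $\varepsilon$ is small. This is exponentially small in $s$, whereas there are only $O(s^{2d})$ pairs $(\alpha,\beta)$. ∎

*Proof of the lower bound in Theorem 1.* If $\mu$ has fewer than $\dim\Pi_s=\binom{s+d}d$ points, some non-zero $G\in\Pi_s$ vanishes at all of them. This contradicts Lemma 4 with $G_1=G$ and $G_2=\overline G$. Hence $n(\varepsilon)\ge s^d/d!$ for small $\varepsilon$, and $\eta$ is arbitrary. ∎

**Remark 1.** For $d=1$ the lower bound is attained. The $n$-point Gaussian rule for the measure $W^2\omega$ is exact on $U_n$ and, written as a rule for $F$, has bounded weights. By (1), $n(\varepsilon)\sim m$.

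**Remark 2.** By the second claim of Proposition 1, $S$ is exact for $\prod_iW(t_i)^2$ times any polynomial of total degree less than $2(T-d)b$. In fixed dimension and for large degree, limits of quadrature rules therefore come within a factor $4.1d$ of the dimension-counting bound for polynomial exactness.

**Remark 3.** The rules constructed above have clustered points, and their weights may be very large. They show what optimisation of the variance can achieve, but we make no claim about their numerical stability.

## 4 Positivity

This section shows that non-negative weights cannot attain the count in Theorem 1 when $d$ is large. There are two results:

* **Theorem 2**: Rules with non-negative weights need more than $m^d/d!$ points by a factor exponential in $d$.
* **Corollary 1**: These rules converge at a slower rate, and all nearly optimal point sets have a negative Bayesian quadrature weight.

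### 4.1 The linear programming bound

Write $\hat g(\xi)=\int g(x)\mathrm e^{-2\pi\mathrm i\xi\cdot x}\mathrm dx$, and similarly for measures. Let $B_R\subset\mathbb R^d$ be the centred ball of radius $R$ and $|B_R|$ its volume. The Cohn–Elkies bound for the density of sphere packings is
$$\Delta_d=|B_{1/2}|\,\inf_g\frac{g(0)}{\hat g(0)}.$$
The infimum is over real, even, continuous and integrable $g$ with $g(x)\le0$ for $|x|\ge1$, $\hat g\ge0$ and $\hat g(0)>0$. We use two published estimates, [3, Proposition 6.1] and [4]:
$$\Delta_d\le\frac{j_{d/2}^{\,d}}{4^d\,\Gamma(d/2+1)^2},\qquad\qquad\limsup_{d\to\infty}\Delta_d^{1/d}\le2^{-0.599}.\tag{9}$$
Here $j_a$ is the first positive zero of the Bessel function $J_a$. The following lemma is the standard linear programming argument.

**Lemma 5.** *If $\sigma=\sum_{i=1}^nw_i\delta_{x_i}$ has non-negative weights, then for every $R>0$*
$$n\int_{B_R}|\hat\sigma(\xi)|^2\,\mathrm d\xi\ge\frac{|B_{R/2}|}{\Delta_d}\,\hat\sigma(0)^2.$$

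*Proof.* An admissible $g$ is positive definite, so $g\le g(0)$. Hence
$$g(0)\int_{B_R}|\hat\sigma|^2\ge\int g(\xi/R)|\hat\sigma(\xi)|^2\,\mathrm d\xi=R^d\sum_{i,j}w_iw_j\,\hat g(R(x_i-x_j))\ge R^d\hat g(0)\sum_iw_i^2.$$
It remains to use $\sum_iw_i^2\ge\hat\sigma(0)^2/n$ and to optimise over $g$. ∎

**Theorem 2.** *For every $d\ge1$,*
$$\liminf_{\varepsilon\to0}\frac{n^+(\varepsilon)}{m^d/d!}\ge\gamma_d:=\begin{cases}\dfrac1{\Delta_d}&\text{in Problem G},\\[2ex]\dfrac{d!\,|B_1|}{2^dd^{d/2}\Delta_d}&\text{in Problems U and H}.\end{cases}$$

The proof occupies the next two subsections. In both, $\mu$ is a rule with $n$ points, non-negative weights and error at most $\varepsilon$. We fix $\eta\in(0,1)$ and put $s=\lfloor(1-\eta)m\rfloor$.

### 4.2 The Gaussian measure

*Proof of Theorem 2 for Problem G.* Fix a non-zero $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$. For $y,\zeta\in\mathbb R^d$ with
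$$E:=|y|^2+|\zeta|^2\le2(1-\eta)s,$$
let $F(t)=\chi(t-y)\mathrm e^{\mathrm i\zeta\cdot t}$, and let $G$ be the $L^2(\mathbb R^d)$-projection of $F$ onto $\Pi_{s-4d}$. All estimates below are uniform in $y$, $\zeta$ and $\mu$.

*Step 1: Every Schwartz seminorm of $F-G$ is $O(s^{-N})$ for every $N$.* The operator $A=-\nabla^2+|t|^2$ satisfies $A\phi_\alpha=(2|\alpha|+d)\phi_\alpha$. Applying $A-E$ to $F$ amounts to replacing $\chi(v)$, where $v=t-y$, by
$$\big(-\nabla^2+|v|^2-2\mathrm i\zeta\cdot\nabla+2y\cdot v\big)\chi(v).$$
Therefore $\|(A-E)^NF\|_2=O(s^{N/2})$. If $|\alpha|>s-4d$ and $s$ is large, then $2|\alpha|+d-E\ge\eta|\alpha|$, and so $\langle F,\phi_\alpha\rangle=O(|\alpha|^{-N/2})$. The claim follows because $N$ is arbitrary and each Schwartz seminorm of $\phi_\alpha$ grows polynomially in $|\alpha|$.

*Step 2: $\|F-G\|_{L^2(\mu)}=O(s^{-d})$.* By Lemma 4,
$$\|P\|_{L^2(\mu)}\le2\|P\|_2\qquad\text{for }P\in\Pi_s.\tag{10}$$
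The function $|t-y|^{4d}G(t)$ lies in $\Pi_s$, and its $L^2$ norm is $O(1)$ by Step 1. For large $s$, $F$ vanishes where $|t-y|>s^{1/4}$. Thus
$$\int_{|t-y|>s^{1/4}}|F-G|^2\,\mathrm d\mu\le s^{-2d}\int|t-y|^{8d}|G|^2\,\mathrm d\mu=O(s^{-2d}).$$

For the remaining region, choose a small ball $Q$ on which $\chi\ge c>0$. Apply Step 1 with $\eta/2$ in place of $\eta$, with $\zeta=0$ and with any centre $y'$ such that $|y'|^2\le(2-\eta)s$. The corresponding projection is at least $c/2$ in modulus on $y'+Q$, so (10) gives $\mu(y'+Q)=O(1)$. For large $s$, the ball $|t-y|\le s^{1/4}$ is covered by $O(s^{d/4})$ such translates. Its $\mu$-measure is therefore $O(s^{d/4})$, and Step 1 completes the estimate.

*Step 3: Counting.* By (10), $\|G\|_{L^2(\mu)}=O(1)$. Step 2, Lemma 4 and Step 1 give, in turn,
$$\int F^2\,\mathrm d\mu=\int G^2\,\mathrm d\mu+O(s^{-d})=\int G^2\,\mathrm dt+O(s^{-d})=\int F^2\,\mathrm dt+O(s^{-d}).$$
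Take $\zeta=-\pi\xi$. This identity says that the Fourier transform of the non-negative measure $\sigma_y=\chi(\cdot-y)^2\mu$ differs by $O(s^{-d})$ from that of the function $\chi(\cdot-y)^2$ on the ball of radius
$$R_y=\pi^{-1}\big(2(1-\eta)s-|y|^2\big)^{1/2}.$$
Since $|B_{R_y}|=O(s^{d/2})$, Plancherel's theorem yields
$$\int_{B_{R_y}}|\hat\sigma_y|^2\le\int\chi^4+o(1),\qquad\hat\sigma_y(0)=\int\chi^2+o(1).$$
By Lemma 5, the cube $y+(0,1)^d$ contains at least
$$(1-o(1))\,\frac{(\int\chi^2)^2}{\int\chi^4}\cdot\frac{|B_{R_y/2}|}{\Delta_d}$$
points of $\mu$.

These cubes are disjoint for $y\in\mathbb Z^d$. The sum of $|B_{R_y/2}|$ over $y\in\mathbb Z^d$ with $|y|^2<2(1-\eta)s$ is a Riemann sum for $(2\pi)^{-d}$ times the volume of a ball of radius $\sqrt{2(1-\eta)s}$ in $\mathbb R^{2d}$. It is thus asymptotic to $((1-\eta)s)^d/d!$. Letting $\eta\to0$ and $\chi\to1$ on $(0,1)^d$ concludes the proof. ∎

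### 4.3 The uniform measure

*Proof of Theorem 2 for Problems U and H.* Use the coordinates $v\in[0,\frac12]^d$ given by $t_i=\cos2\pi v_i$. In these, $\omega^d$ has a density $q$ that is smooth and positive in the interior. Fix a non-zero $\chi\in C_c^\infty((0,\frac12)^d)$ with $0\le\chi\le1$. For $\|\xi\|_1\le2(1-\eta)s$, expand
$$F(v)=\frac{\chi(v)}{q(v)}\,\mathrm e^{-2\pi\mathrm i\xi\cdot v}=\sum_{\alpha\in\mathbb N_0^d}c_\alpha\prod_{i=1}^d\cos2\pi\alpha_iv_i.$$
Each $c_\alpha$ is a combination, with bounded coefficients, of the values of the Fourier transform of $\chi/q$ at the points $(\xi_1\pm\alpha_1,\dots,\xi_d\pm\alpha_d)$. If $|\alpha|>2s$, these points have $1$-norm at least $\eta|\alpha|$. The terms with $|\alpha|>2s$ therefore sum to $O(s^{-d})$, uniformly in $v$ and $\xi$. The other terms form a uniformly bounded element of $\Pi_{2s}$.

Lemma 4 with $G_2=1$ applies to this element. It also shows that the non-negative measure $\mu$ has bounded mass. Hence $\int F\,\mathrm d\mu=\int F\,\mathrm d\omega^d+O(s^{-d})$. In other words, $\sigma=(\chi/q)\mu$ satisfies
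$$\hat\sigma(\xi)=\hat\chi(\xi)+O(s^{-d}).$$
This holds in particular on $B_R$ with $R=2(1-\eta)s/\sqrt d$. Since $|B_R|=O(s^d)$, Plancherel's theorem and Lemma 5 give
$$n\ge(1-o(1))\,\frac{(\int\chi)^2}{\int\chi^2}\cdot\frac{|B_1|\,((1-\eta)s)^d}{d^{d/2}\,\Delta_d}.$$
As $\chi\to1$ on $(0,\frac12)^d$, the first fraction tends to $2^{-d}$. Letting $\eta\to0$ concludes the proof. ∎

### 4.4 Weights for optimal points

**Corollary 1.** *Let $\theta_d=(4.1\,d/\gamma_d)^{1/d}$. In each of the three problems,*
$$e_n^+>e_n^{\,\theta_d}\qquad\text{for all sufficiently large }n.$$
*For such $n$, every $n$-point set $X$ with $\mathbb V_X\le e_n^{2\theta_d}$ has a negative Bayesian quadrature weight. The exponent does not depend on $\ell$ or $r$, and it has the following properties.*

1. *In Problem G, $\theta_d<1$ for every $d\ge20$, and $\theta_d<2/3$ for all sufficiently large $d$.*
2. *In Problems U and H, $\theta_d<0.87$ for all sufficiently large $d$.*

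*Proof.* Put $L_n=\Phi((d!\,n)^{1/d})$. Theorems 1 and 2, together with $\Phi(an)\sim a\Phi(n)$, give
$$\log\frac1{e_n}\ge\Big(\Big(\frac{3\mathrm ed}2\Big)^{-1/d}-o(1)\Big)L_n,\qquad\log\frac1{e_n^+}\le\big(\gamma_d^{-1/d}+o(1)\big)L_n.$$
The first claim follows because $3\mathrm e/2<4.1$. If all Bayesian quadrature weights of $X$ are non-negative, then $\mathbb V_X\ge(e_n^+)^2$, which proves the second claim.

As $d\to\infty$, we have $(d!\,|B_1|\,2^{-d}d^{-d/2})^{1/d}\to\sqrt{\pi/(2\mathrm e)}$. By (9), $\limsup_d\theta_d$ is at most $2^{-0.599}<0.661$ in Problem G and at most $2^{-0.599}\sqrt{2\mathrm e/\pi}<0.869$ in the other two problems.

For the explicit threshold put $a=d/2$. Qu and Wong [21] proved that $j_a<a+1.856\,a^{1/3}+1.034\,a^{-1/3}$. Together with (9) and $\Gamma(a+1)^2\ge2\pi a(a/\mathrm e)^{2a}$, this gives
$$4.1\,d\,\Delta_d\le\frac{4.1}\pi\,\beta_d^{\,d},\qquad\beta_d=\frac{\mathrm e}4\big(1+1.856\,a^{-2/3}+1.034\,a^{-4/3}\big).$$
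The sequence $\beta_d$ decreases and $\beta_{20}<0.984$. For $d\ge20$ the bound is therefore at most $(4.1/\pi)\,0.984^{20}<0.95$. ∎

**Remark 4.** Problem G is the setting of the experiment in [12, Section 3.9], which was run with $d=2$. For $d\ge20$ and large $n$, Corollary 1 shows that any point set minimising the variance has a negative weight. Such a set is locally optimal, and so is a counterexample to the conjecture in [12]. We do not prove that the infimum is attained, since points may coalesce along a minimising sequence. The unconditional conclusion is that either the conjecture fails, or no sequence of locally optimal point sets converges at the optimal rate. Dimensions $2\le d\le19$ are not covered by the corollary, and we do not know whether the factor $d$ in Theorem 1 can be replaced by a constant.

## References

1. Barrar, R.B., Loeb, H.L.: Multiple zeroes and applications to optimal linear functionals. Numer. Math. 25 (1976)
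2. Bini, D.: Relations between exact and approximate bilinear algorithms. Applications. Calcolo 17 (1980)
3. Cohn, H., Elkies, N.: New upper bounds on sphere packings I. Ann. of Math. 157 (2003)
4. Cohn, H., Zhao, Y.: Sphere packing bounds via spherical codes. Duke Math. J. 163 (2014)
5. Dillon, T.: Fixed-strength spherical designs. arXiv:2502.06002 (2025)
6. Flavi, C., Jelisiejew, J., Michałek, M.: Symmetric powers: structure, smoothability, and applications. arXiv:2408.02754 (2024)
7. Gnewuch, M., Ritter, K., Rüßmann, R.: Multi- and infinite-variate integration and $L^2$-approximation on Hilbert spaces with Gaussian kernels. Preprint (2024)
8. Griebel, M., Oettershagen, J.: On tensor product approximation of analytic functions. J. Approx. Theory 207 (2016)
9. Grundmann, A., Möller, H.M.: Invariant integration formulas for the $n$-simplex by combinatorial methods. SIAM J. Numer. Anal. 15 (1978)
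10. Hinrichs, A., Novak, E.: Cubature formulas for symmetric measures in higher dimensions with few points. Math. Comp. 76 (2007)
11. Irrgeher, C., Kritzer, P., Leobacher, G., Pillichshammer, F.: Integration in Hermite spaces of analytic functions. J. Complexity 31 (2015)
12. Karvonen, T., Kanagawa, M., Särkkä, S.: On the positivity and magnitudes of Bayesian quadrature weights. Stat. Comput. 29 (2019); arXiv:1812.08509
13. Karvonen, T., Oates, C.J., Girolami, M.: Integration in reproducing kernel Hilbert spaces of Gaussian kernels. Math. Comp. 90 (2021)
14. Kuo, F.Y., Sloan, I.H., Woźniakowski, H.: Multivariate integration for analytic functions with Gaussian kernels. Math. Comp. 86 (2017)
15. Larkin, F.M.: Optimal approximation in Hilbert spaces with reproducing kernel functions. Math. Comp. 24 (1970)
16. Mahsereci, M., Karvonen, T.: Bayesian quadrature. arXiv:2602.16218 (2026)
17. Nehari, Z.: Conformal Mapping. McGraw-Hill (1952)
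18. Neumayer, S., Schäfer, M., Ullrich, T.: Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699 (2026)
19. Novak, E., Woźniakowski, H.: Tractability of Multivariate Problems, Volume II. European Mathematical Society (2010)
20. O'Hagan, A.: Bayes–Hermite quadrature. J. Statist. Plann. Inference 29 (1991)
21. Qu, C.K., Wong, R.: "Best possible" upper and lower bounds for the zeros of the Bessel function $J_\nu(x)$. Trans. Amer. Math. Soc. 351 (1999)
22. Salmon, A.: The linear programming exponent of spherical designs. arXiv:2612.00830 (2026)
23. Smolyak, S.A.: Quadrature and interpolation formulas for tensor products of certain classes of functions. Dokl. Akad. Nauk SSSR 148 (1963)
24. Steinwart, I., Hush, D., Scovel, C.: An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inform. Theory 52 (2006)
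25. Stroud, A.H.: Approximate Calculation of Multiple Integrals. Prentice-Hall (1971)
26. Yudin, V.A.: Lower bounds for spherical designs. Izv. Math. 61 (1997)
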